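# The Trade-off Between Worst-Case Risk and Regret in the Archetype Discovery Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *archetype discovery problem*, policy effects on a finite covariate set $\mathcal X$ are summarized by at most $K$ values. Montiel Olea, Velez, Xu, Yu, and Zhang (2026) show that clustering an estimator of the effects is approximately minimax and has regret $O(I^{-1/2})$, where $I$ acts as a sample size. We determine how far these guarantees can be improved in their model, which has bounded effects and subgaussian errors of unknown joint distribution. Fix $\mathcal X$ and $2\le K<|\mathcal X|$, and call the gap between a rule's worst-case risk and the noiseless minimax value its *excess risk*. Every nonrandomized rule has excess risk of order at least $I^{-1/2}$. A randomized clustering rule makes it exponentially small. The price is regret: for $r$ between a multiple of $I^{-1/2}$ and a constant, the least excess risk compatible with regret $r$ is bounded above and below by expressions of the form $CI^{-1/2}e^{-cIr^2}$. With independent Gaussian errors, the exponential rate needs no randomization, but the plug-in rule still misses it. Finally, with equal weights and variances, we find the exact $1/I$ term of the randomized minimax risk when $|\mathcal X|\to\infty$ before $I\to\infty$.

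## 1 Introduction

A researcher holds estimates of the effect of a policy on many types of individuals and must condense them into $K$ numbers for a policymaker. Types that receive the same number form an *archetype set*. Choosing these sets and their values is the archetype discovery problem of Breza, Chandrasekhar, and Viviano (2025).

Montiel Olea, Velez, Xu, Yu, and Zhang (2026), henceforth MVXYZ, study this problem under weighted squared loss. They give two frequentist guarantees for the *plug-in rule*, which applies weighted $K$-means to the estimates. Their Theorem 3 shows that it is $\varepsilon$-minimax for large $I$, without a rate. Their Theorem 4 bounds its worst-case regret by a multiple of $I^{-1/2}$. They leave open the form of a minimax rule, even for independent Gaussian errors, and they conjecture that the regret rate is sharp for a fixed covariate set.

In this paper we ask how much better a rule can do on worst-case risk, and what it must give up in regret. Our benchmark is $V_\infty$, the worst-case loss of a researcher who knows the effects. The *excess risk* of a rule is its worst-case risk minus $V_\infty$. Our first three results use the full parameter space of MVXYZ. They hold for every fixed finite covariate set, all positive weights and variances, and every $2\le K<|\mathcal X|$.

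Theorem 1 shows that every nonrandomized rule has excess risk of order at least $I^{-1/2}$, and that the plug-in rule attains this order. Within the class of rules that MVXYZ consider, only the constant can be improved.

Theorem 2 shows that randomization removes almost all of this cost. Our rule moves the estimates toward effects that are harder to summarize, clusters the result, and breaks ties by a suitable lottery. For a fixed value of its tuning parameter, its excess risk is *exponentially* small in $I$. Coming within $\varepsilon$ of $V_\infty$ therefore takes a sample size of order $\log(1/\varepsilon)$ with randomization and of order $\varepsilon^{-2}$ without it.

Theorem 3, our main result, gives the price of this improvement. Every rule, randomized or not, satisfies
$$
\text{excess risk}\;\ge\;c\,I^{-1/2}\exp\!\big(-C\,I\cdot\text{regret}^2\big)
$$
for large $I$, and our rules attain this frontier up to the values of $c$ and $C$. In particular, a rule that keeps the regret rate of the plug-in rule cannot improve the order of its excess risk. The regret lower bound conjectured by MVXYZ is a by-product.

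Two extensions show the role of the assumptions. Theorem 4 treats independent Gaussian errors. There nonrandomized rules attain the exponential rate, while the plug-in rule stays polynomially far from minimax. Theorem 5 lets the covariate set grow, with equal weights and variances. The exponential rate then gives way to a term of order $1/I$, whose coefficient we identify.

Apart from MVXYZ, the closest lower bound is that of Bartlett, Linder, and Lugosi (1998), who use nearly tied quantizers to bound the regret of learning a codebook from a random sample. Kim, Kim, and Kennedy (2026) and Ohnishi and Li (2026) study estimation and inference for clusters of causal effects. Zhu and Lafferty (2014) study minimax estimation of normal means in a Euclidean ball under a bit budget. The benefit of randomizing a quantizer goes back to dithering (Roberts, 1962), and Ben-Basat, Mitzenmacher, and Vargaftik (2021) analyze it under worst-case squared error. In that literature the codebook is fixed before the input is seen. Here it may depend on all the data, so randomization helps only because the data are noisy. Trade-offs between two risk criteria go back to Hodges and Lehmann (1952), and the shape of our frontier recalls the constrained risk inequality of Brown and Low (1996). Our main lower bound instead uses moment matching, a device familiar from Lepski, Nemirovski, and Spokoiny (1999), applied to the error distribution.

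Section 2 sets out the model and describes the effects that are hardest to summarize. Section 3 states the main results, Section 4 explains them in a small example, and Section 5 gives the extensions. Section 6 concludes. Appendix A proves the main results, and Appendix B supplies three supporting lemmas.

## 2 Basic Framework

### 2.1 The decision problem

Let $\mathcal X$ be finite, let $p$ be a strictly positive probability mass function on it, and let $2\le K<|\mathcal X|$. Write $\langle f,g\rangle=\sum_xp(x)f(x)g(x)$, with norm $\|\cdot\|$. The policy effects $\phi$ lie in $\mathcal C=[-B,B]^{\mathcal X}$. A *report* is an element of
$$
\mathcal A=\{a\in\mathcal C:\ a\text{ takes at most }K\text{ values}\},
$$
and its loss is $\|\phi-a\|^2$. The researcher observes
$$
\hat\phi(x)=\phi(x)+\frac{\sigma_x}{\sqrt I}\,u_x,\qquad (u_x)_{x\in\mathcal X}\sim P,
$$
where the $\sigma_x>0$ are known. Put $\bar\sigma=\max_x\sigma_x$. As in MVXYZ, the parameter space $\Theta(B)$ consists of all $\theta=(\phi,P)$ with $\phi\in\mathcal C$ and
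$$
\mathbb Eu_x=0,\qquad \mathbb Eu_x^2=1,\qquad \mathbb Ee^{tu_x}\le e^{t^2/2}\quad\text{for all }x\text{ and }t. \tag{1}
$$
Dependence across $x$ is unrestricted.

A *rule* $d$ measurably assigns to each data realization a lottery on $\mathcal A$. It is *nonrandomized* if every such lottery is a point mass. Its risk $R(d,\theta)$ is the expected loss over the data and the lottery. For $\Theta\subseteq\Theta(B)$, let $V(I,\Theta)$ be the minimax risk over nonrandomized rules, which is the benchmark of MVXYZ. Let $V^{\rm rand}(I,\Theta)$ be the minimax risk over all rules. The plug-in rule $d_{\rm plug}$ reports a minimizer of $\|\hat\phi-a\|^2$ over $\mathcal A$.

### 2.2 The effects that are hardest to summarize

Define
$$
Q(\phi)=\min_{a\in\mathcal A}\|\phi-a\|^2,\qquad V_\infty=\max_{\phi\in\mathcal C}Q(\phi),\qquad M=\{\phi\in\mathcal C:Q(\phi)=V_\infty\}.
$$
A minimizer in the definition of $Q(\phi)$ is an *oracle report* for $\phi$. Since $K<|\mathcal X|$, we have $V_\infty>0$. The *excess risk* and *worst-case regret* of a rule are
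$$
\mathcal E(d)=\sup_{\theta\in\Theta(B)}R(d,\theta)-V_\infty,\qquad 
\mathcal R(d)=\sup_{\theta\in\Theta(B)}\{R(d,\theta)-Q(\phi)\}.
$$
They satisfy $0\le\mathcal E(d)\le\mathcal R(d)$. Both our upper and our lower bounds rest on the structure of $M$.

**Lemma 1.** *Let $\phi\in M$.*

*(a) The function $\phi$ attains both $-B$ and $B$.*

*(b) Any two consecutive values of $\phi$ share an archetype set in some oracle report.*

*(c) Every oracle report differs from $\phi$ at some $x$ with $|\phi(x)|<B$.*

*(d) The set $M$ is finite, and there is $\kappa>0$ such that $Q(\psi)\le V_\infty-\kappa\operatorname{dist}(\psi,M)$ for all $\psi\in\mathcal C$.*

*Proof.* See Appendix A.1.

By part (b), the hardest effects always have several optimal clusterings. By part (d), the oracle loss falls at a linear rate as one moves away from them. The ties make nonrandomized rules vulnerable, and the linear decay gives a randomized rule room to absorb the noise.

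## 3 Worst-Case Risk and Regret when $\phi$ is Unknown

In Theorems 1–4, the positive constants $c,C$ and the threshold implicit in "large $I$" depend only on $(\mathcal X,p,K,B,\{\sigma_x\})$.

### 3.1 A lower bound for nonrandomized rules

**Theorem 1.** *For all large $I$,*
$$
cI^{-1/2}\le V(I,\Theta(B))-V_\infty\le\mathcal E(d_{\rm plug})\le\mathcal R(d_{\rm plug})\le CI^{-1/2}.
$$

*Proof.* See Appendix A.2.

Under a convex loss, one can usually replace a lottery by its mean without raising the risk. That argument fails here because an average of $K$-valued reports need not be $K$-valued.

### 3.2 A randomized clustering rule

Fix $\lambda\ge2$. Given $\hat\phi=y$, let $d_\lambda(y)$ be a lottery $\nu$ on $\mathcal A$ that solves
$$
\min_\nu\ \max_{\psi\in\mathcal C}\ \Big\{\int\|\psi-a\|^2\,d\nu(a)-\lambda\|\psi-y\|^2\Big\}. \tag{2}
$$
The objective is continuous and both choice sets are compact, so a measurable selection exists. The objective is also affine in $\nu$ and concave in $\psi$. By the minimax theorem (Sion, 1958), the value of (2) is
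$$
\Gamma(y)=\max_{\psi\in\mathcal C}\{Q(\psi)-\lambda\|\psi-y\|^2\}. \tag{3}
$$
Since $Q(\psi)-\|\psi\|^2$ is a minimum of affine functions, the objective in (3) is strictly concave. The lottery $d_\lambda(y)$ is supported on the oracle reports for its unique maximizer. The rule therefore applies weighted $K$-means to an adjusted estimate, and randomizes only among exact ties.

**Theorem 2.** *For all $I\ge1$ and $\lambda\ge2$,*
$$
\mathcal E(d_\lambda)\le\frac{C\lambda}{I}\exp\!\Big(-\frac{cI}{\lambda^2}\Big),\qquad 
\mathcal R(d_\lambda)\le\frac{V_\infty+\lambda^2\bar\sigma^2/I}{\lambda-1}.
$$

*Proof.* See Appendix A.3.

The adjustment in (3) is a proximal step in the sense of Moreau (1965). The proof exploits the fact, familiar in optimization, that such a step lands exactly on a sharp optimum when it starts close enough (see Ferris, 1991).

*Remark 1 (Exact minimaxity).* Suppose the parameter space is further restricted by a fixed bound on every $|u_x|$. Inequality (7) in the proof then shows that, for fixed $\lambda$ and large $I$, the worst-case risk of $d_\lambda$ equals $V_\infty$. In that case $d_\lambda$ is exactly minimax.

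### 3.3 The trade-off between the two criteria

The bounds in Theorem 2 suggest a conflict: small regret calls for a large $\lambda$, and small excess risk calls for a small one. No rule avoids this conflict.

**Theorem 3.** *For all large $I$, every rule $d$ satisfies*
$$
\mathcal E(d)\ge cI^{-1/2}\exp\!\big(-CI\,\mathcal R(d)^2\big). \tag{4}
$$
*Moreover, let $r_1=2(V_\infty+\bar\sigma^2)$. For all large $I$ and all $r\in[r_1I^{-1/2},\,r_1/2]$,*
$$
cI^{-1/2}e^{-CIr^2}\;\le\;\inf\{\mathcal E(d):\mathcal R(d)\le r\}\;\le\;CI^{-1/2}e^{-cIr^2}.
$$

*Proof.* See Appendix A.4.

The theorem has three consequences. First, any sequence of rules with regret $O(I^{-1/2})$ has excess risk of order exactly $I^{-1/2}$. Second, for any $q>1/2$, excess risk $O(I^{-q})$ is attainable with regret of order $\sqrt{\log I/I}$, and with no smaller order. Third, since $\mathcal E\le\mathcal R$, inequality (4) forces the regret of every rule to be of order at least $I^{-1/2}$. This confirms the conjecture that follows Theorem 4 of MVXYZ.

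## 4 Illustrative Example

The following calculation conveys the intuition and is not used in the proofs. Take three equally weighted covariate values, $K=2$, and $B=1$. Then $V_\infty=1/6$, attained at $(-1,0,1)$. The two oracle reports there are
$$
a^-=(-\tfrac12,-\tfrac12,1),\qquad a^+=(-1,\tfrac12,\tfrac12).
$$
Let $\phi=(-1,t,1)$, and let $\hat t$ be the estimate of $t$. A rule that reports $a^+$ with probability $\pi(\hat t)$, and $a^-$ otherwise, has risk
$$
\frac16+\frac{t^2-t\,\big(2\,\mathbb E\pi(\hat t)-1\big)}3 .
$$
To keep this below $1/6$ on both sides of $t=0$, the rule needs $\mathbb E\pi(\hat t)=1/2$ at $t=0$ for every error distribution. A threshold at zero achieves this for continuous symmetric errors, but (1) allows asymmetric ones.

The linear choice $\pi(\hat t)=\frac12+\lambda\hat t$ works for all mean-zero errors and would give risk $\frac16-\frac{2\lambda-1}3t^2$. It is a probability only when $|\hat t|\le1/(2\lambda)$. Near $t=0$, the estimate leaves this window with probability exponentially small in $I/\lambda^2$, which accounts for the excess risk. Inside the window the rule often picks the worse clustering, which produces regret of order $1/\lambda$.

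## 5 Extensions

### 5.1 Independent Gaussian errors

Let $\Theta_G\subset\Theta(B)$ be the submodel in which the $u_x$ are independent standard normal and $\phi$ ranges over $\mathcal C$. Here the data can serve as a randomization device.

**Theorem 4.** *For all large $I$:*

*(a) $V(I,\Theta_G)=V^{\rm rand}(I,\Theta_G)$, and $e^{-CI}\le V(I,\Theta_G)-V_\infty\le e^{-cI}$.*

*(b) $cI^{-1}\le\sup_{\theta\in\Theta_G}R(d_{\rm plug},\theta)-V(I,\Theta_G)\le CI^{-1/2}$.*

*(c) If $|\mathcal X|=3$, $K=2$, and the three weights are distinct, the difference in (b) is at least $cI^{-1/2}$.*

*Proof.* See Appendix A.5.

The difference in (b) is exactly the quantity that Theorem 3 of MVXYZ bounds by $\varepsilon$. Part (c) shows that their theorem cannot hold in general with $\varepsilon=o(I^{-1/2})$. Part (a) shows that in the Gaussian model another nonrandomized rule achieves an exponentially small $\varepsilon$.

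### 5.2 Many covariate values

The constants above depend on $\mathcal X$. To see what survives when $\mathcal X$ is large, take $n$ equally weighted covariate values with $\sigma_x=\sigma$, and index the minimax values by $n$. For a distribution $G$ on $[-1,1]$, put
$$
Q_K(G)=\min_{a_1,\dots,a_K}\int\min_k(t-a_k)^2\,dG(t),\qquad v_K=\max_GQ_K(G).
$$
Because $Q_K$ is weakly continuous, $V_\infty\to v_KB^2$ as $n\to\infty$. For $K=2$ and after rescaling, $v_K$ is the value of the one-bit problem of Ben-Basat, Mitzenmacher, and Vargaftik (2021).

Let $w_K$ be the mass that a maximizing $G$ places on the open interval $(-1,1)$. Lemma 4 in Appendix B shows that $w_K$ is the same for all maximizers and that $0<w_K<1$.

**Theorem 5.** *Fix $K\ge2$, $B$, and $\sigma$. There are positive constants $c,C,I_0$, depending only on these, such that for $I\ge I_0$:*

*(a) $V_n^{\rm rand}(I,\Theta(B))\le v_KB^2+w_K\sigma^2/I+C/I^2$ for every $n$.*

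*(b) $\liminf_{n\to\infty}V_n^{\rm rand}(I,\Theta_G)\ge v_KB^2+(w_K-o(1))\,\sigma^2/I$, where $o(1)\to0$ as $I\to\infty$.*

*(c) $\liminf_{n\to\infty}V_n(I,\Theta(B))\ge v_KB^2+cI^{-1/2}$.*

*Proof.* See Appendix A.6.

Parts (a) and (b) give the same two-term expansion of the randomized minimax risk on both parameter spaces. This is a second-order minimax result in the spirit of Bickel (1981). The rule that attains it rounds the estimates at random to $K$ values drawn independently of the data. Part (c) shows that, on $\Theta(B)$, nonrandomized rules still pay order $I^{-1/2}$.

## 6 Conclusion

For a fixed covariate set and the full parameter space of MVXYZ, the plug-in rule has the best possible order of regret. It also has the best order of excess risk among nonrandomized rules, and among all rules that share its regret rate. A researcher who is willing to randomize and accept more regret can reduce the excess risk as far as an exponential rate, and Theorem 3 gives the terms of that exchange.

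Two questions remain open. We have not identified the best constant in the exponent of the frontier. We also do not know the frontier when the errors are known to be Gaussian, since the proof of (4) varies the error distribution.

## Appendix A. Proofs of Main Results

By rescaling, take $B=1$. Write $\xi=\hat\phi-\phi$, $\epsilon_x=\sigma_x/\sqrt I$, and $\underline\epsilon=\min_x\epsilon_x$.

### A.1 Proof of Lemma 1

*Preliminaries.* For a partition $\mathcal S$ of $\mathcal X$ into at most $K$ blocks, let $E_{\mathcal S}\phi$ be the function of weighted block means. Put $Q_{\mathcal S}(\phi)=\|\phi-E_{\mathcal S}\phi\|^2$. On $\mathcal C$ we have $Q=\min_{\mathcal S}Q_{\mathcal S}$, and we call a minimizing partition *optimal*.

Suppose $Q(\phi)>0$ and $a$ is an oracle report. We use three standard facts (cf. Graf and Luschgy, 2000, Section 4).

- Each value of $a$ is the mean of $\phi$ on the corresponding level set.
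- The report takes exactly $K$ values. Otherwise a spare value could remove a nonzero residual.
- For each $x$, the value $a(x)$ is the unique value of $a$ nearest to $\phi(x)$. Indeed, if another value $a'$ were at least as near, reassigning $x$ to it would give another oracle report. The first fact, applied to both reports, would force $\phi(x)=a'$ and hence $a(x)=a'$.

Thus an optimal partition has exactly $K$ blocks, each the preimage of an interval under $\phi$.

*Part (a).* If $\phi$ missed an endpoint, an affine stretch of its values would stay in $\mathcal C$ and increase $Q$.

*Part (b).* Suppose every optimal partition separates the consecutive values $s<s'$. Subtract a small $\tau>0$ from $\phi$ on $\{\phi\ge s'\}$. This leaves $Q_{\mathcal S}$ unchanged for every optimal $\mathcal S$, and the other partitions remain worse. The new function lies in $M$ but does not attain $1$, contradicting (a).

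*Part (c).* On some block the residual $\phi-a$ takes both signs. If the residual vanished wherever $|\phi|<1$, this block would contain a point with $\phi=1$ and a point with $\phi=-1$. It would then be all of $\mathcal X$, contradicting $K\ge2$.

*Part (d).* Call $h$ *feasible* if $\phi+th\in\mathcal C$ for small $t>0$. The feasible directions form a closed cone. For an optimal $\mathcal S$,
$$
Q_{\mathcal S}(\phi+th)=V_\infty+2t\langle\phi-E_{\mathcal S}\phi,h\rangle+t^2Q_{\mathcal S}(h). \tag{5}
$$
Let $D(h)$ be the minimum of $2\langle\phi-E_{\mathcal S}\phi,h\rangle$ over optimal $\mathcal S$.

Suppose $h$ is feasible and $D(h)\ge0$. For small $t>0$, every partition $\mathcal S$ that is optimal for $\phi+th$ is also optimal for $\phi$. For such $\mathcal S$, (5) gives
$$
V_\infty\ge Q(\phi+th)\ge V_\infty+t^2Q_{\mathcal S}(h).
$$
Hence $\phi+th\in M$, and $h$ is constant on each block of each of its optimal partitions. By (b) applied to $\phi+th$, the function $h$ is constant on $\mathcal X$. By (a) and feasibility, $h=0$.

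Compactness now gives $\kappa'>0$ such that $D(h)\le-2\kappa'\|h\|$ for all feasible $h$. By (5), $Q(\phi+h)\le V_\infty-\kappa'\|h\|$ whenever $\phi+h\in\mathcal C$ and $\|h\|\le\kappa'$. So every point of the compact set $M$ is isolated, and $M$ is finite. Outside these finitely many neighborhoods, $Q$ is bounded away from $V_\infty$. This gives $\kappa$. ∎

### A.2 Proof of Theorem 1

We first show that a single unbalanced decision near $\phi_0$ is enough to raise the worst-case risk above $Q(\phi_0)$.

Fix $\phi_0\in\mathcal C$ and $\delta\in(0,1]$, and put $J=\{x:|\phi_0(x)|\le1-\delta\}$. The *imbalance* of a lottery $\nu$ with mean $\bar a$ is
$$
\iota(\nu)=\Big(\int\|\phi_0-a\|^2d\nu(a)-Q(\phi_0)\Big)+\sum_{x\in J}p(x)\,|\phi_0(x)-\bar a(x)|.
$$
For $z\in\mathbb R^{\mathcal X}$, define the data realization $y_z(x)=\phi_0(x)+\epsilon_xz_x$.

**Lemma 2.** *Let $\eta\in(0,1]$, $T\ge2$, and $\underline\epsilon\le\delta$. Suppose $\iota(d(y_{z^1}))\ge\eta$ for some $z^1$ with $\|z^1\|_\infty\le T$. Then*
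$$
\sup_{\theta\in\Theta(B)}R(d,\theta)\ge Q(\phi_0)+\underline\epsilon\,e^{-C_\eta T^2},
$$
*where $C_\eta$ depends only on $\eta$.*

*Proof.* Let $\bar a_z$ be the mean of $d(y_z)$, and let $v=\mathbf 1_J\operatorname{sign}(\phi_0-\bar a_{z^1})$. Let $\chi(z)\in[0,4]$ be the term in parentheses in $\iota(d(y_z))$, and put
$$
g(z)=\langle v,\phi_0-\bar a_z\rangle\in[-2,2],\qquad F=\chi+g.
$$
Then $|F|\le6$ and $F(z^1)\ge\eta$.

*Step 1: A family of error distributions.* We use Lemma 3 in Appendix B and its absolute constants $\gamma_0,C_0$. Let $\Lambda$ be a nonnegative measure on $\mathbb R^{\mathcal X}$, of total mass $|\Lambda|$, with $\int e^{z_x^2}d\Lambda\le\gamma_0$ for every $x$. Apply that lemma with $\alpha=0$ to each marginal $\Lambda_x$. It gives a nonnegative function $f_x$ on $[-\sqrt3,\sqrt3]$ of integral $1-|\Lambda|$. Define
$$
P_\Lambda=\Lambda+(1-|\Lambda|)\bigotimes_x\frac{f_x(z_x)\,dz_x}{1-|\Lambda|}.
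$$
Its marginals are $\Lambda_x+f_x\,dz_x$. The second summand depends on $\Lambda$ only through its mass and its first three marginal moments.

*Step 2: One of these distributions detects the imbalance.* We find $\Lambda$ and $\zeta\in[e^{-C'_\eta T^2},1]$ such that
$$
\Big|\int F\,dP_\Lambda\Big|\ge\zeta. \tag{6}
$$
If $F\ge\eta/2$ on $[-\sqrt3,\sqrt3]^{\mathcal X}$, take $\Lambda=0$ and $\zeta=\eta/2$. Otherwise choose $z^0$ in this cube with $F(z^0)<\eta/2$, and put $z(t)=z^0+t(z^1-z^0)$.

Let $l_1,\dots,l_4$ be the Lagrange polynomials for the nodes $1,2,3,4$, and set $\omega_j=l_j(1/N)-l_j(0)$. Every polynomial $q$ of degree at most three satisfies $q(1)-q(0)=\sum_j\omega_jq(jN)$. Choose $N\ge1$, depending only on $\eta$, so that $6\sum_j|\omega_j|\le\eta/4$. Writing $\delta_z$ for a point mass, consider the signed measure
$$
\Sigma=\delta_{z^1}-\delta_{z^0}-\sum_{j=1}^4\omega_j\,\delta_{z(jN)}.
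$$
It integrates every polynomial of degree at most three to zero. It has total variation at most $3$, is supported on $\|z\|_\infty\le9NT$, and satisfies $\int F\,d\Sigma\ge\eta/4$.

Put $m=\frac13\gamma_0e^{-81N^2T^2}$, and let $\Lambda^\pm$ be the positive and negative parts of $m\Sigma$. Both satisfy the condition of Step 1, and they have the same mass and the same first three marginal moments. Therefore $P_{\Lambda^+}-P_{\Lambda^-}=m\Sigma$. One of them satisfies (6) with $\zeta=m\eta/8$.

*Step 3: Moving the effects.* For this $\Lambda$, (6) implies
$$
\int\chi\,dP_\Lambda+\Big|\int g\,dP_\Lambda\Big|\ge\zeta.
$$
Let $\tau=\zeta/(6C_0)$ and $h=\pm\tau\underline\epsilon\,v$, with the sign of $\int g\,dP_\Lambda$. Then $\phi=\phi_0+h$ lies in $\mathcal C$, and $\alpha_x=h(x)/\epsilon_x$ satisfies $|\alpha_x|\le\tau\le\gamma_0$.

For each $x$, Lemma 3 gives a distribution of $z_x$ under which $z_x-\alpha_x$ satisfies (1). This distribution dominates $1-C_0\tau$ times the corresponding marginal of $P_\Lambda$. Hence these distributions are the marginals of
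$$
P'=(1-C_0\tau)P_\Lambda+C_0\tau P''
$$
for a product probability measure $P''$. If $z\sim P'$, then $y_z$ is the data generated by the effects $\phi$ and the errors $u=z-\alpha$. This defines a point $\theta\in\Theta(B)$.

Since $\|\phi-a\|^2\ge\|\phi_0-a\|^2+2\langle h,\phi_0-a\rangle$ and $2\tau\underline\epsilon\le1$,
$$
R(d,\theta)-Q(\phi_0)\ge\int(\chi\pm2\tau\underline\epsilon\,g)\,dP'
\ge2\tau\underline\epsilon\,\big[(1-C_0\tau)\zeta-2C_0\tau\big]\ge\frac{\underline\epsilon\,\zeta^2}{6C_0}.
$$
This proves the lemma. ∎

*Lower bound in Theorem 1.* Take $\phi_0\in M$, and choose $\delta$ so that $J=\{x:|\phi_0(x)|<1\}$. The imbalance of a point mass at $a$ is continuous on the compact set $\mathcal A$. By Lemma 1(c) it never vanishes, so it is at least some $\eta\in(0,1]$. Lemma 2 with $z^1=0$ and $T=2$ therefore applies to every nonrandomized rule.

*Upper bound in Theorem 1.* Let $a^*$ be an oracle report for $\phi$. Then
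$$
\|\phi-d_{\rm plug}(\hat\phi)\|\le\|\xi\|+\|\hat\phi-a^*\|\le2\|\xi\|+\sqrt{Q(\phi)}.
$$
Squaring and using $\mathbb E\|\xi\|^2\le\bar\sigma^2/I$ gives $\mathcal R(d_{\rm plug})\le4\bar\sigma\sqrt{V_\infty/I}+4\bar\sigma^2/I$. ∎

### A.3 Proof of Theorem 2

Taking $\psi=\phi$ in (2) gives
$$
R(d_\lambda,\theta)\le\mathbb E\,W,\qquad W=\lambda\|\xi\|^2+\Gamma(\hat\phi).
$$

*Regret.* Let $a^*$ be an oracle report for $\phi$. For all $\psi$ and $y$,
$$
Q(\psi)\le\|\psi-a^*\|^2\le\lambda\|\psi-y\|^2+\frac\lambda{\lambda-1}\|y-a^*\|^2.
$$
Thus $\Gamma(\hat\phi)\le\frac\lambda{\lambda-1}\|\hat\phi-a^*\|^2$. The regret bound follows from $\mathbb E\|\hat\phi-a^*\|^2=Q(\phi)+\mathbb E\|\xi\|^2$.

*Excess risk.* Let $\varrho=\operatorname{dist}(y,M)$. If $\psi$ is at distance $s$ from $M$, then $\|\psi-y\|\ge|\varrho-s|$. Lemma 1(d) therefore gives
$$
\Gamma(y)\le V_\infty-\min_{s\ge0}\{\kappa s+\lambda(\varrho-s)^2\}\le V_\infty-\lambda\min\Big\{\varrho,\frac\kappa{2\lambda}\Big\}^2.
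$$
Choose $b_0>0$ so that $6b_0$ is at most $\kappa$ and at most the distance between any two distinct points of $M$. Put $b=b_0/\lambda$. There are two cases.

Suppose first that $\operatorname{dist}(\phi,M)\ge2b$. If $\|\xi\|\le b$, then $\operatorname{dist}(\hat\phi,M)\ge b$, so $W\le V_\infty$. Otherwise $W\le V_\infty+\lambda\|\xi\|^2$.

Suppose next that $\phi=\phi_0+h$ with $\phi_0\in M$ and $\|h\|<2b$. If $\|\xi\|\le b$, then $\operatorname{dist}(\hat\phi,M)=\|h+\xi\|<3b\le\kappa/(2\lambda)$, so
$$
W\le V_\infty+\lambda\|\xi\|^2-\lambda\|h+\xi\|^2\le V_\infty-2\lambda\langle h,\xi\rangle.
$$
If $\|\xi\|>b$, then $2\langle h,\xi\rangle\le4\|\xi\|^2$, so $W\le V_\infty-2\lambda\langle h,\xi\rangle+5\lambda\|\xi\|^2$.

Because $\mathbb E\xi=0$, both cases give
$$
R(d_\lambda,\theta)\le V_\infty+5\lambda\,\mathbb E\big[\|\xi\|^2\,\mathbf 1\{\|\xi\|>b_0/\lambda\}\big]. \tag{7}
$$
By (1), $\mathbb E\|\xi\|^4\le C/I^2$ and $\mathbb P(\|\xi\|>b)\le2|\mathcal X|\exp(-Ib^2/(2\bar\sigma^2))$. The Cauchy–Schwarz inequality completes the proof. ∎

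### A.4 Proof of Theorem 3

Fix $\phi_0\in M$ and an oracle report $a^*$ for it, and let $J=\{x:|\phi_0(x)|<1\}$.

*A bound that does not involve regret.* Every report $a$ has loss at least $V_\infty$ at each of $\pm\phi_0$. Moreover,
$$
\|\phi_0-a\|^2+\|\phi_0+a\|^2\ge2\|\phi_0\|^2=2V_\infty+2\|a^*\|^2,
$$
and $a^*\ne0$ because it takes $K\ge2$ values. Let $f_\pm$ be the densities of $\hat\phi$ at $\pm\phi_0$ under independent Gaussian errors. For every rule and all large $I$,
$$
\sup_{\theta\in\Theta_G}R(d,\theta)-V_\infty\ge\|a^*\|^2\int\min\{f_+,f_-\}\ge e^{-CI}. \tag{8}
$$

*Proof of (4).* Put $\beta=(\phi_0-a^*)\mathbf 1_J$, which is nonzero by Lemma 1(c), and $r=\mathcal R(d)+I^{-1/2}$. If $r>\|\beta\|^2$, then $\mathcal R(d)\ge\|\beta\|^2/2$ for large $I$, and (4) follows from (8).

Otherwise, let $s=r/\|\beta\|^2\le1$ and $\phi_1=\phi_0-s\beta$. Each $\phi_1(x)$ lies between $\phi_0(x)$ and $a^*(x)$, so $\phi_1\in\mathcal C$. For every report $a$,
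$$
\|\phi_1-a\|^2-Q(\phi_1)\ge\|\phi_1-a\|^2-\|\phi_1-a^*\|^2\ge2s\big(\|\beta\|^2-\langle\beta,\phi_0-a\rangle\big).
$$
Take expectations when the effects are $\phi_1$, the errors are independent random signs, and $a$ is drawn by $d$. The left side has expectation at most $r$. So there is a realization $y_z$ at which the mean report satisfies $\langle\beta,\phi_0-\bar a_z\rangle\ge\|\beta\|^2/2$.

Since $|\beta|\le2$, the imbalance of $d(y_z)$ is at least $\eta=\|\beta\|^2/4$. Also $\|z\|_\infty\le T:=2+2s/\underline\epsilon$, and $T^2\le C(1+I\mathcal R(d)^2)$. Lemma 2 gives (4).

*The frontier.* The lower bound follows from (4). For the upper bound, given $r$ in the stated range, take $\lambda=r_1/r\in[2,\sqrt I]$. Theorem 2 gives $\mathcal R(d_\lambda)\le r_1/\lambda=r$ and $\mathcal E(d_\lambda)\le CI^{-1/2}e^{-cIr^2}$. ∎

### A.5 Proof of Theorem 4

*Part (a).* We use the following theorem of Dvoretzky, Wald, and Wolfowitz (1951). Given finitely many atomless data distributions and finitely many actions, every randomized rule has a nonrandomized counterpart with the same action probabilities under each distribution.

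Fix $I$. Round the reports of a given rule to a fine finite net of $\mathcal A$, and apply this theorem on a fine finite net of $\mathcal C$. The loss is bounded and Lipschitz, and the Gaussian distributions are uniformly continuous in $\phi$ in total variation. The risk functions of all rules are therefore uniformly equicontinuous. As the nets are refined, the risk of the nonrandomized counterpart converges uniformly to that of the given rule. Hence $V=V^{\rm rand}$ on $\Theta_G$. The two bounds follow from (8) and from Theorem 2 with $\lambda=2$.

*Part (b).* The upper bound follows from Theorem 1. For the lower bound, let the effects be $\phi_0\in M$. If the plug-in report has level partition $\mathcal S$, then it equals $E_{\mathcal S}\hat\phi$ clipped to $[-1,1]$. Its loss is
$$
Q_{\mathcal S}(\phi_0)+\|d_{\rm plug}(\hat\phi)-E_{\mathcal S}\phi_0\|^2\ge V_\infty.
$$
Consider the event that $u_x\ge1$ for all $x$, which has fixed positive probability. If $\mathcal S$ is not optimal for $\phi_0$, the loss exceeds $V_\infty$ by a constant. If it is optimal, then $\phi_0$ is nonconstant on some block, so that block's mean lies in $(-1,1)$. For large $I$, the value reported there exceeds this mean by at least $\underline\epsilon$. The risk is therefore at least $V_\infty+c/I$, and (a) completes the argument.

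*Part (c).* By Lemma 1(a), we can label the points so that some $\phi_0\in M$ equals $(-1,t,1)$ with $|t|<1$. By Lemma 1(b), its optimal partitions are exactly $\mathcal S_1=\{\{1,2\},\{3\}\}$ and $\mathcal S_2=\{\{1\},\{2,3\}\}$. For $j=1,2$,
$$
Q_{\mathcal S_j}(y)=q_j^2(y_{j+1}-y_j)^2,\qquad q_j=\sqrt{\frac{p(j)p(j+1)}{p(j)+p(j+1)}},
$$
and $q_1\ne q_2$ because the weights are distinct.

At $\phi=(-1,t+\tau I^{-1/2},1)$, these two losses are $(\sqrt{V_\infty}+q_1\tau I^{-1/2})^2$ and $(\sqrt{V_\infty}-q_2\tau I^{-1/2})^2$. All other partitions have loss above $V_\infty$ for large $I$. Clipping changes each sample criterion by only $O_P(1/I)$. The plug-in rule therefore selects $\mathcal S_1$ and $\mathcal S_2$ with limiting probabilities $\pi(\tau)$ and $1-\pi(\tau)$, where
$$
\pi(\tau)=\mathbb P\big\{(q_1+q_2)(\tau+\sigma_2u_2)<q_1\sigma_1u_1+q_2\sigma_3u_3\big\}.
$$
Consequently,
$$
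\liminf_{I\to\infty}\sqrt I\,\big(R(d_{\rm plug},\theta)-V_\infty\big)\ge2\sqrt{V_\infty}\;\tau\,\big[\pi(\tau)q_1-(1-\pi(\tau))q_2\big].
$$
The function $\pi$ is continuous and $\pi(0)=1/2$. So the right side is positive for small $\tau$ with the sign of $q_1-q_2$. Part (a) completes the proof. ∎

### A.6 Proof of Theorem 5

Write $\epsilon=\sigma/\sqrt I$. We use Lemmas 4 and 5 of Appendix B, and the objects $G,\mu,\rho,q^\pm_{\mathbf a},\bar q^\pm,A,\delta$ introduced in Appendix B.2.

*Part (a).* The functions $\bar q^\pm$ are the right- and left-continuous versions of a nondecreasing function that runs from $-A$ to $A$ on $[-1,1]$. For $y\in[-A,A]$, let $m=\min\{t\in[-1,1]:\bar q^+(t)\ge y\}$, and choose $\pi\in[0,1]$ with
$$
y=\pi\,\bar q^+(m)+(1-\pi)\,\bar q^-(m).
$$
Draw a codebook $\mathbf a\sim\mu$ and a uniform variable $U$, independently of each other and of the data. Put $D(y)=q^+_{\mathbf a}(m)$ if $U\le\pi$, and $D(y)=q^-_{\mathbf a}(m)$ otherwise. Then
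$$
\mathbb ED(y)=y,\qquad \operatorname{Var}D(y)\le\mathbb E(D(y)-m)^2=\rho(m)\le v_K.
$$
Extend $D$ to $\mathbb R$ by first clipping its argument to $[-A,A]$. With $\beta=\epsilon^2/(2(1-A))$, report
$$
x\mapsto\frac{D\big((1+\beta)\hat\phi(x)\big)}{1+\beta}.
$$
The same codebook is used for every $x$, so this report lies in $\mathcal A$.

Fix $x$, and put $t=(1+\beta)\phi(x)$ and $Y=(1+\beta)\hat\phi(x)$. We claim that, uniformly in $\theta$,
$$
\mathbb E(t-D(Y))^2\le v_K+\epsilon^2+O(\epsilon^4). \tag{9}
$$
If $|t|\le A$, clipping does not move $Y$ away from $t$, so the left side is at most $v_K+(1+\beta)^2\epsilon^2$.

By symmetry it remains to treat $A<t\le1+\beta\le2$. Since $D(Y)\le a_K$, we have $(t-D(Y))^2\le(t-a_K)^2+6(a_K-D(Y))$. Using $\int(1-a_K)^2d\mu=\rho(1)=v_K$, we obtain
$$
\mathbb E(t-D(Y))^2\le v_K+(t-A)^2-(1-A)^2+6\,\mathbb E(A-Y)_+ .
$$
For $t\le(1+A)/2$, this is at most $v_K-\frac34(1-A)^2+O(\epsilon)$, which is below $v_K$ for small $\epsilon$. For larger $t$, the last term is $O(\epsilon^4)$ by (1), and
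$$
(t-A)^2-(1-A)^2\le2\beta(1-A)+\beta^2=\epsilon^2+O(\epsilon^4).
$$
This proves (9).

Dividing (9) by $(1+\beta)^2$ bounds the risk by
$$
v_K+\Big(1-\frac{v_K}{1-A}\Big)\epsilon^2+O(\epsilon^4).
$$
By Lemma 4, the coefficient of $\epsilon^2$ is $w_K$.

*Part (b).* Draw the $\phi(x)$ independently from the prior $\Pi_\epsilon$ of Lemma 5, and let $m(x)$ be their posterior means. As in Theorem 2 of MVXYZ, the posterior expected loss of a report $a$ is the average posterior variance plus $\|m-a\|^2$. The Bayes risk is thus $\mathbb E[\|\phi\|^2-\|m\|^2+Q(m)]$, with or without randomization.

Let $(t,m)$ now denote a single coordinate. By the law of large numbers, the Bayes risk converges as $n\to\infty$ to
$$
\mathbb Et^2-\max_{\mathbf a}\mathbb Ef_{\mathbf a}(m)\;\ge\;\mathbb Et^2-\max_{\mathbf a}\int f_{\mathbf a}\,dG\;=\;v_K+\mathbb Et^2-\int s^2\,dG(s).
$$
The inequality holds because $f_{\mathbf a}$ is convex and $m$ is below $G$ in convex order. By Lemma 5, the right side is at least $v_K+(w_K-o(1))\epsilon^2$.

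*Part (c).* Choose effects $\phi_n$ whose empirical distributions $G_n$ converge weakly to $G$, so that $Q(\phi_n)\to v_K$. Take $J=\{x:|\phi_n(x)|\le1-\delta/2\}$. The imbalance of any single report is at least
$$
\min_{\mathbf a}\int_{|t|\le1-\delta/2}\min_k|t-a_k|\,dG_n(t).
$$
The functions $\min_k|t-a_k|$ are uniformly Lipschitz, and $G$ has no mass at $\pm(1-\delta/2)$. So this quantity converges to the same expression with $G$ in place of $G_n$. The limit is positive because $G$ has a nonzero absolutely continuous part in this range. Lemma 2 therefore applies with $z^1=0$, $T=2$, and one value of $\eta$ for all large $n$. Its constant does not depend on $n$. ∎

## Appendix B. Additional Derivations

### B.1 Error distributions with prescribed atoms

**Lemma 3.** *There are absolute constants $\gamma_0\in(0,\frac1{10}]$ and $C_0\ge1/\gamma_0$ with the following property. Let $\Lambda$ be a nonnegative measure on $\mathbb R$ with $\int e^{z^2}d\Lambda\le\gamma_0$, and let $|\alpha|\le\gamma_0$. There is a unique polynomial $f_\alpha$ of degree at most three such that*
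$$
P_\alpha=\Lambda+f_\alpha(z)\mathbf 1\{|z|\le\sqrt3\}\,dz
$$
*satisfies $\int(z-\alpha)^jdP_\alpha=1,0,1,0$ for $j=0,1,2,3$. The polynomial $f_\alpha$ is positive on $[-\sqrt3,\sqrt3]$, the variable $z-\alpha$ satisfies (1) under $P_\alpha$, and $P_\alpha\ge(1-C_0|\alpha|)P_0$.*

*Proof.* The conditions say that the moments of $f_\alpha$ of orders $0,\dots,3$ equal $1,\ \alpha,\ 1+\alpha^2,\ 3\alpha+\alpha^3$, less the corresponding moments of $\Lambda$. The Gram matrix of $1,z,z^2,z^3$ is invertible, so $f_\alpha$ exists and is unique. When $\Lambda=0$ and $\alpha=0$, it is the uniform density $1/(2\sqrt3)$. Hence, uniformly on $[-\sqrt3,\sqrt3]$,
$$
f_\alpha=\frac1{2\sqrt3}+O(\gamma_0),\qquad f_\alpha-f_0=O(|\alpha|).
$$
For small $\gamma_0$, this gives positivity and the domination claim.

It remains to bound $\int e^{t(z-\alpha)}dP_\alpha$. Suppose $|t|\ge4$. The density contributes at most $e^{1.9|t|}\le e^{-0.4}e^{t^2/2}$. Since $t(z-\alpha)\le t^2/2+z^2+\alpha^2$, the measure $\Lambda$ contributes at most $2\gamma_0e^{t^2/2}$. The sum is below $e^{t^2/2}$.

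Suppose $|t|\le4$. The moment conditions give
$$
\int e^{t(z-\alpha)}dP_\alpha=1+\frac{t^2}2+t^4\int k(t,z-\alpha)\,dP_\alpha,\qquad k(t,u)=\sum_{j\ge4}\frac{t^{j-4}u^j}{j!}.
$$
The function $k$ is smooth and $|k(t,u)|\le e^{4|u|}$. So the last integral is within $O(\gamma_0)$ of the expectation of $k(t,\cdot)$ under the uniform distribution, uniformly in $|t|\le4$.

The uniform distribution has zero odd moments, even moments $3^j/(2j+1)\le(2j-1)!!$, and fourth moment $9/5$. Its expectation of $k(t,\cdot)$ is therefore at least $(3-9/5)/24=1/20$ below the standard normal one. For small $\gamma_0$, the bound $e^{t^2/2}$ follows. ∎

### B.2 The least favorable scalar distribution

A *codebook* is a vector $\mathbf a$ with $-1\le a_1\le\dots\le a_K\le1$. Put
$$
\ell_{\mathbf a}(t)=\min_k(t-a_k)^2=t^2-f_{\mathbf a}(t),\qquad f_{\mathbf a}(t)=\max_k(2a_kt-a_k^2).
$$
The function $f_{\mathbf a}$ is convex and piecewise linear. Its slope jumps by $2(a_{k+1}-a_k)$ at the midpoint $b_k=(a_k+a_{k+1})/2$.

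By the minimax theorem, there is a distribution $\mu$ over codebooks such that $\rho(t):=\int\ell_{\mathbf a}(t)\,d\mu\le v_K$ on $[-1,1]$. We take $\mu$ symmetric under reflection. Let $G$ be any maximizer of $Q_K$. Then every codebook in the support of $\mu$ is optimal for $G$, and $\rho=v_K$ on the support of $G$.

Let $q^-_{\mathbf a}(t)\le q^+_{\mathbf a}(t)$ be the smallest and largest entries of $\mathbf a$ nearest to $t$. Put $\bar q^\pm=\int q^\pm_{\mathbf a}\,d\mu$ and $A=\int a_K\,d\mu$.

**Lemma 4.** *The restriction of $G$ to $(-1,1)$ is absolutely continuous and is supported in $[-1+\delta,1-\delta]$ for some $\delta>0$. Its mass is $w_K=1-v_K/(1-A)$. Moreover, $0<w_K<1$, $0<A<1$, and $\rho(\pm1)=v_K$.*

*Proof.* Since $v_K>0$, an optimal codebook has $K$ distinct entries; otherwise adding a support point of $G$ would lower the loss. By compactness, all gaps are at least some $2\delta>0$ on the support of $\mu$. The midpoints of these codebooks thus form a compact subset of $[-1+\delta,1-\delta]$. By symmetry, $2A=\int(a_K-a_1)\,d\mu>0$.

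Away from these midpoints, $\rho''=2$, so $\rho$ has no interior maximum there. Hence every $t\in(-1,1)$ in the support of $G$ is a midpoint of an optimal codebook $\mathbf a$. Translating $\mathbf a$ by $\pm h$ cannot lower its loss, so
$$
0\le\int\big[\ell_{\mathbf a}(s+h)+\ell_{\mathbf a}(s-h)-2\ell_{\mathbf a}(s)\big]dG(s)
=2h^2-2\sum_k(a_{k+1}-a_k)\int(h-|s-b_k|)_+\,dG(s).
$$
Thus $G([t-h/2,t+h/2])\le h/\delta$ for all $h>0$. This proves absolute continuity.

The entries of an optimal codebook are the means of their cells, so $v_K=\int t\,(t-q^+_{\mathbf a}(t))\,dG$. Averaging over $\mu$ gives
$$
v_K=\int t\,(t-\bar q^+(t))\,dG(t).
$$
Outside a countable set, $\rho'(t)=2(t-\bar q^+(t))$, and this derivative vanishes at interior maxima. The integrand is therefore zero for $G$-almost every $t\in(-1,1)$. At $t=\pm1$ it equals $1-A$. Hence $v_K=(1-w_K)(1-A)$.

It follows that $A<1$ and $w_K<1$. So $G$ charges an endpoint, and $\rho(\pm1)=v_K$ by symmetry. Finally $w_K>0$, because a two-point distribution has $Q_K=0$. ∎

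### B.3 A nearly least favorable prior

Write $X\preceq X'$ if $\mathbb Ef(X)\le\mathbb Ef(X')$ for every convex $f$. For variables with equal means, this is equivalent to $\Psi_X\le\Psi_{X'}$, where $\Psi_X(b)=\mathbb E(b-X)_+$. The order is preserved under mixtures. By Jensen's inequality, giving the observer more information increases the posterior mean in this order.

**Lemma 5.** *Let $G$ be as in Lemma 4, and let $Z$ be standard normal. There are distributions $\Pi_\epsilon$ on $[-1,1]$ such that, if $t\sim\Pi_\epsilon$ is independent of $Z$, then*
$$
\mathbb E[t\mid t+\epsilon Z]\preceq G\qquad\text{and}\qquad \mathbb Et^2\ge\int s^2\,dG(s)+(w_K-o(1))\,\epsilon^2\quad\text{as }\epsilon\to0.
$$

*Proof.* Fix $\eta\in(0,1/4)$, and let $U$ be uniform on $[0,1]$.

*Step 1: A uniform target.* Choose a smooth $h$, supported in $[r,1-r]$ for some $r>0$, with $0\le h\le1-\eta$ and $\int h\ge1-2\eta$. For small $s>0$, let $t_0$ have density $\pi_0=1+s^2h''/2$ on $[0,1]$. Then
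$$
\mathbb Et_0=\tfrac12,\qquad \operatorname{Var}t_0\ge\tfrac1{12}+(1-2\eta)s^2,\qquad \Psi_{t_0}=\Psi_U+s^2h/2.
$$
Let $m_0=\mathbb E[t_0\mid t_0+sZ]$, and let $\varphi_s$ be the $N(0,s^2)$ density. Conditioning on the observation gives
$$
\Psi_{t_0}(b)-\Psi_{m_0}(b)=\int\min\{H_+(y),H_-(y)\}\,dy,\qquad H_\pm(y)=\int(t-b)_\pm\,\varphi_s(y-t)\,\pi_0(t)\,dt.
$$
For $b\in[r,1-r]$, restrict the integrals defining $H_\pm$ to $|t-b|\le r$, and use $\pi_0\ge1-O(s^2)$. By symmetry about $b$, the difference $\Psi_{t_0}(b)-\Psi_{m_0}(b)$ is at least
$$
(1-O(s^2))\cdot2\int_0^rz\,\mathbb P(sZ>z)\,dz=(1-o(1))\,\frac{s^2}2 .
$$
For small $s$, this exceeds $s^2h(b)/2$. For all other $b$, the difference is nonnegative and $h(b)=0$. Hence $m_0\preceq U$. Fix such an $s$.

*Step 2: A nearly uniform target.* Choose $\vartheta\in(0,1)$ with $\vartheta^2\operatorname{Var}t_0\ge\frac1{12}+(1-3\eta)s^2$. Let $H$ be a distribution on $[0,1]$ with mean $\bar H$, and put
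$$
t_H=\bar H+\vartheta(t_0-\tfrac12),\qquad U_H=\bar H+\vartheta(U-\tfrac12).
$$
Observing $t_H+sZ$ amounts to observing $t_0$ with the larger noise level $s/\vartheta$. Step 1 therefore gives $\mathbb E[t_H\mid t_H+sZ]\preceq U_H$.

When $H$ is uniform, direct calculation gives $\Psi_{U_H}<\Psi_H$ on $(0,1)$. If $H$ is close enough to uniform in total variation, this inequality persists on a fixed compact subinterval of $(0,1)$ containing the support of $U_H$. Outside that support, $\Psi_{U_H}(b)=(b-\bar H)_+\le\Psi_H(b)$. So for all $H$ in some total variation neighborhood of the uniform distribution,
$$
t_H\in[0,1],\qquad \mathbb E[t_H\mid t_H+sZ]\preceq H,\qquad \operatorname{Var}t_H\ge\operatorname{Var}H+(1-4\eta)s^2.
$$

*Step 3: Localization.* Divide $(-1,1)$ into intervals of length $\epsilon/s$, apart from one shorter remainder. Call a full interval *good* if it has positive mass and the conditional distribution $H$ of $G$ on it, rescaled to $[0,1]$, lies in the neighborhood from Step 2. The interval averages of an integrable density converge to it in $L^1$. Hence the total mass of the good intervals tends to $w_K$ as $\epsilon\to0$.

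Define $\Pi_\epsilon$ by replacing the conditional distribution of $G$ on each good interval with the rescaled distribution of $t_H$. Leave the rest of $G$ unchanged. The conditional means are preserved, so the second moment rises by at least $(1-4\eta)(w_K-o(1))\epsilon^2$.

Suppose that, in addition to $t+\epsilon Z$, the observer learns which good interval contains $t$, or learns $t$ itself if none does. By Step 2, the resulting posterior mean is below $G$ in convex order. The same then holds without the extra information. Letting $\eta\to0$ slowly as $\epsilon\to0$ proves the lemma. ∎
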